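# Sparse-group boosting: Sharp selection intervals for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse-group boosting, a ridge base-learner for a group of $p$ variables, with $1-\alpha$ degrees of freedom, competes with ridge base-learners for its members, with $\alpha$ degrees of freedom each. Obster and Heumann gave sufficient conditions for one type to win regardless of the outcome. We determine the exact interval $]\alpha_-,\alpha_+[$ in which both types can win, together with the best bounds on it that depend only on the singular values. Every design satisfies $\alpha_+<0.5943\ldots$, where the constant solves $\alpha(2+\alpha)^2=4$ and cannot be lowered. Every standardized design satisfies $\alpha_-\ge1/(p+1)$. For standardized designs of full column rank we find the exact range of both endpoints for every $p$. With rank deficiency $k$, the infimum of $\alpha_+$ is $(1+o(1))/(2\log k)$. Finally, for full column rank, small learning rates and $\alpha\le0.4733\ldots$, groups are selected infinitely often for almost every outcome. This constant is also sharp.

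## 1 Introduction

Covariates often come in groups, such as the genes of a pathway or the items of a questionnaire, and an analyst may want to identify both relevant groups and relevant single variables. The sparse group lasso does this through a mixed penalty (Simon et al. 2013). Model-based boosting selects variables by adding one base-learner at a time (Bühlmann and Hothorn 2007). Ridge base-learners (Tutz and Binder 2007) of different sizes can be made comparable through their degrees of freedom (Hofner et al. 2011). On this basis Obster and Heumann (2022) introduced sparse-group boosting, in which a mixing parameter $\alpha$ divides one degree of freedom between the two types of base-learner. Their main theorem gives sufficient conditions under which the method reduces to component-wise boosting or to group boosting. From the orthogonal case and from experiments, they suggest tuning $\alpha$ between $1/(p_{\max}+1)$ and $0.6$, where $p_{\max}$ is the largest group size. Later work balances selection frequencies by simulation (Obster and Heumann 2024; see also Obster 2025) and studies the convergence of block-wise boosting (Schulte and Rügamer 2025). To our knowledge, the selection bounds themselves have not been sharpened.

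We replace the sufficient conditions by exact ones (Theorem 1) and derive optimal singular value bounds (Theorem 2). The central result, Theorem 3, removes the dependence on the design and has sharp constants. In particular, it proves the suggested tuning range for standardized data and gives its exact upper end. Theorem 4 treats rank-deficient groups. Theorem 5 goes from a single iteration to the whole boosting path. The theorems are proved in the appendix.

### 1.1 Notation and general setup

Until Section 3.2, $X\in\mathbb R^{n\times p}$ is the design matrix of one group. It has non-zero columns $x_j$, rank $r$ and column space $\mathcal E$. Its singular value decomposition is $X=\sum_{i\le r}d_iu_iv_i^T$ with $d_1\ge\dots\ge d_r>0$, and we complete the $v_i$ to an orthogonal matrix $V=(v_1,\dots,v_p)$. We write
$$d^+=d_1^2,\qquad d^-=d_r^2,\qquad \bar d_j=\|x_j\|,\qquad \bar u_j=x_j/\bar d_j,\qquad \omega_j=\bar d_j^2\Big/\sum_l\bar d_l^2 .$$
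The design is *standardized* if all $\bar d_j$ are equal. Functions of symmetric matrices act on the eigenvalues, and $Q^+$ is the Moore–Penrose inverse of $Q$.

### 1.2 Sparse-group boosting

The group base-learner is ridge regression on $X$ with penalty $\mu>0$. The $j$-th individual base-learner is ridge regression on $x_j$ with penalty $\lambda_j\ge0$. A base-learner with hat matrix $H$ has $\mathrm{df}=\operatorname{tr}(2H-H^2)$ degrees of freedom. We abbreviate $\delta=\mathrm{df}(\mu)$ and $a_j=\mathrm{df}(\lambda_j)$. Whenever a mixing parameter $\alpha\in\,]0,1[$ appears, the penalties are determined by
$$a_1=\dots=a_p=\alpha,\qquad \delta=1-\alpha .$$

*Sparse-group $\mathcal L^2$ boosting* (Obster and Heumann 2022)

1. Start with the outcome as the residual $y$, and fix a learning rate $\eta\in\,]0,1]$.
2. Select a base-learner with the smallest $RSS=\|y-Hy\|^2$, breaking ties in any way.
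3. Replace $y$ by $y-\eta Hy$ and return to step 2.

We study the two properties
$$\textbf{(Ind)}\quad \min_jRSS(\lambda_j)\le RSS(\mu)\quad\text{for all }y\in\mathbb R^n,$$
$$\textbf{(Gr)}\quad RSS(\mu)\le\min_jRSS(\lambda_j)\quad\text{for all }y\in\mathbb R^n .$$

### 1.3 Known selection bounds

Theorem 2 of Obster and Heumann (2022) states that (Ind) holds if
$$\Big[\forall j:\ \frac{d^-+2\mu}{(d^-+\mu)^2}\le\frac{a_j}{p\,\bar d_j^2}\Big]\quad\text{or}\quad\Big[\forall j:\ \delta\le\frac{a_jd^-}{p\max_l\bar d_l^2}\Big],\tag{1}$$
and that (Gr) holds if
$$\forall j:\ \frac{d^++2\mu}{(d^++\mu)^2}\ge\frac{a_j}{\bar d_j^2}.\tag{2}$$

Their statement has $r$ where (1) has $p$. The change is needed when $r<p$. For two identical unit columns and $\alpha=0.4$, the version with $r$ is satisfied, yet the group wins strictly for every non-zero $y\in\mathcal E$.

## 2 Ridge base-learners and preliminary results

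For $t\ge0$ define
$$f(t)=1-\frac1{(1+t)^2},\qquad \phi(t)=\frac1{1+t}+\frac1{(1+t)^2},\qquad h(t)=t+\frac1{2+t}.$$
Then $f(t)=t\phi(t)$ and $h=1/\phi$. The function $f$ is increasing and strictly concave, $\phi$ is strictly decreasing and convex with $\phi(0)=2$, and $h$ is increasing and convex.

Let $A=X^TX/\mu$ have eigenvalues $t_1\ge\dots\ge t_p\ge0$ and trace $T$. Put $Q=\sum_{i\le r}f(t_i)u_iu_i^T$.

**Lemma 1 (Reduction of the RSS).** *We have $\delta=\sum_if(t_i)$. With $z=X^Ty/\sqrt\mu$, so that $z_j=\sqrt{A_{jj}}\,\bar u_j^Ty$,*
$$y^Ty-RSS(\mu)=y^TQy=z^T\phi(A)z,\qquad y^Ty-RSS(\lambda_j)=a_j(\bar u_j^Ty)^2 .$$
*Moreover,*
$$\max_{y\in\mathcal E\setminus\{0\}}\frac{(\bar u_j^Ty)^2}{y^TQy}=\bar u_j^TQ^+\bar u_j=\frac1{A_{jj}}\sum_{i\le r}V_{ji}^2h(t_i)\le\frac{h(A)_{jj}}{A_{jj}},\tag{3}$$
*with equality if $r=p$.*

The group hat matrix has eigenvalues $t_i/(1+t_i)$, so $2H-H^2=Q$. This gives the RSS formulas, which are also the starting point of Obster and Heumann (2022). Formula (3) follows from the Cauchy–Schwarz inequality and $(u_i^T\bar u_j)^2=t_iV_{ji}^2/A_{jj}$.

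Bounds that hold for all designs are possible because the degrees of freedom control the trace $T$, whatever the group size and the condition number.

**Lemma 2 (Trace bounds).** *Let $\delta<1$ and $\tau=f^{-1}(\delta)=(1-\delta)^{-1/2}-1$. Then*
$$\frac\delta2\le t_1+\frac{\delta-f(t_1)}2\le T\le\tau,$$
*and all inequalities are strict if $r\ge2$.*

The first two inequalities follow from $f(t)<2t$ for $t>0$. The last follows from $\delta=\sum_it_i\phi(t_i)\ge T\phi(T)=f(T)$, which is strict if $r\ge2$. In terms of the mixing parameter, $\tau=\alpha^{-1/2}-1$.

## 3 Selection intervals

### 3.1 Definition and properties of the selection interval

The function $J(y)=\max_j|\bar u_j^Ty|$ is a norm on $\mathcal E$. Let $\ell$ and $\kappa$ be the minimum and the maximum of $y^TQy/J(y)^2$ over $\mathcal E\setminus\{0\}$. By Lemma 1,
$$\frac1\ell=\max_j\bar u_j^TQ^+\bar u_j,\qquad \kappa=\max\big\{z^T\phi(A)z:\ z\in\operatorname{range}(A),\ z_j^2\le A_{jj}\ \forall j\big\}.\tag{4}$$
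Both depend on $\alpha$ through $\mu$.

**Theorem 1 (Exact selection interval).**

*(a) For arbitrary penalties, (Gr) holds if and only if $a_j\,\bar u_j^TQ^+\bar u_j\le1$ for all $j$. If $r=p$, this is equivalent to*
$$\forall j:\quad \mu^2\big[(X^TX+2\mu I)^{-1}\big]_{jj}\le\frac{\lambda_j^2}{\bar d_j^2+2\lambda_j}.$$

*(b) For arbitrary penalties, (Ind) holds if and only if $z^T\phi(A)z\le1$ for all $z\in\operatorname{range}(A)$ with $z_j^2\le A_{jj}/a_j$ for all $j$. If $r=p$, it suffices to check $z_j=\pm\sqrt{A_{jj}/a_j}$.*

*(c) The equations $\ell(\alpha)=\alpha$ and $\kappa(\alpha)=\alpha$ have unique solutions $\alpha_-\le\alpha_+$ in $]0,1[$, and*
$$\text{(Gr)}\iff\alpha\le\alpha_-,\qquad\text{(Ind)}\iff\alpha\ge\alpha_+ .$$
*For $\alpha\in\,]\alpha_-,\alpha_+[$, each type wins strictly on a non-empty open set of outcomes.*

We call $]\alpha_-,\alpha_+[$ the *selection interval*. If $r=1$, then $\ell=\kappa=\delta$ and both endpoints equal $1/2$. Theorem 1 is elementary, and the main task is to locate the endpoints. We begin with the information used in (1) and (2).

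**Theorem 2 (Optimal singular value bounds).** *Let*
$$\gamma=\frac{d^-+2\mu}{(d^-+\mu)^2},\qquad \bar h(t)=t+\frac{2+t_1+t_r-t}{(2+t_1)(2+t_r)}.$$

*(a) For arbitrary penalties,*
$$\gamma\sum_j\frac{\bar d_j^2}{a_j}\le1\ \Rightarrow\ \text{(Ind)},\qquad \Big[\forall j:\ a_j\le\max\Big\{\gamma d^-,\frac{A_{jj}}{\bar h(A_{jj})}\Big\}\Big]\ \Rightarrow\ \text{(Gr)}.$$
*The first hypothesis is implied by (1), and the second by (2).*

*(b) Fix $n$, $p$, the singular values and $\alpha$. Then (Ind) holds for all designs with these singular values if and only if $\alpha\ge\gamma\sum_id_i^2$. Likewise, (Gr) holds for all of them if and only if $\alpha\le\gamma d^-$.*

For standardized designs with equal $a_j$, the first hypothesis coincides with the first condition in (1). Otherwise the difference can be large. For orthogonal columns of which one is much longer than the rest, (1) requires $\alpha\ge2p\tau$ in the limit. This threshold tends to one as $p$ grows, whereas the new condition always holds once $\alpha\ge2\tau$.

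To state the main result, we define three constants.

- Let $\alpha^*=0.5943\ldots$ be the solution of $\alpha=2(\alpha^{-1/2}-1)$, equivalently of $\alpha(2+\alpha)^2=4$.
- For even $p$ let $\alpha_p^*=\alpha^*$. For odd $p$ let $\alpha_p^*$ be the solution of $\alpha=2(1-p^{-2})(\alpha^{-1/2}-1)+p^{-2}(1-\alpha)$.
- Let $\alpha_p^\dagger$ be the solution of $(p-1)(\alpha^{3/2}+\alpha^2)+4\alpha=2$. It satisfies $\alpha_p^\dagger\sim(2/p)^{2/3}$ as $p\to\infty$.

**Theorem 3 (Sharp selection bounds for all designs).** *Let $p\ge2$ and $\omega=\min_j\omega_j$.*

*(a) Every design, of any rank, satisfies*
$$\frac\omega{1+\omega}\le\alpha_-\le\alpha_+<\alpha^* .$$
*Every standardized design satisfies $\frac1{p+1}\le\alpha_-\le\alpha_+<\alpha_p^*$.*

*(b) Every design of rank $p$ satisfies $\alpha_-<\alpha_p^\dagger<\frac12\le\alpha_+$.*

*(c) As $X$ ranges over the standardized designs of rank $p$, the sets of values of $\alpha_-$ and $\alpha_+$ are exactly*
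$$\Big[\frac1{p+1},\ \alpha_p^\dagger\Big[\qquad\text{and}\qquad\Big[\frac12,\ \alpha_p^*\Big[ .$$
*Each left end is attained only by orthogonal columns. Over all designs of rank $p$, the set of values of $\alpha_+$ is exactly $[\frac12,\alpha^*[$.*

| $p$ | $1/(p+1)$ | $\alpha_p^\dagger$ | $\alpha_p^*$ |
|---|---|---|---|
| 2 | 0.333 | 0.398 | 0.594 |
| 3 | 0.250 | 0.342 | 0.587 |
| 5 | 0.167 | 0.277 | 0.592 |
| 10 | 0.091 | 0.203 | 0.594 |

Table 1: The constants of Theorem 3, rounded.

Obster and Heumann (2022) observed in simulations that multicollinearity moves the interval to the right. Part (c) proves this for standardized designs of full column rank: every departure from orthogonality strictly raises both endpoints. Condition (2) cannot detect the effect. For standardized designs it reads $\alpha\le\phi(t_1)T/p$, and since $\phi(t_1)T\le\delta$, it never certifies a value above $1/(p+1)$.

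For $r=p$, computing $\alpha_+$ from (4) involves $2^p$ sign vectors. For large standardized groups a single scalar equation is enough.

**Corollary 1.** *Let $X$ be standardized with $r=p$, and let $\pi_i=d_i^2/\sum_ld_l^2$. If $\bar\alpha$ solves $\sum_if(\alpha\pi_i/2)=1-\alpha$, then $\bar\alpha-0.27/p\le\alpha_+<\bar\alpha$.*

The bound $\alpha_+\ge1/2$ needs full column rank, which fails for groups with more variables than observations. The worst-case loss is governed by the rank deficiency.

**Theorem 4 (Rank-deficient groups).** *Let $m_k$ be the infimum of $\alpha_+$ over all designs, of any dimensions, with $p-r\le k$. Then*
$$m_k=\frac{1+o(1)}{2\log k}\qquad(k\to\infty).$$
*The same holds if the infimum is restricted to standardized designs.*

The lower bound uses Gaussian rounding, as in Nemirovski, Roos and Terlaky (1999), where the loss is logarithmic in the number of constraints. Here that number is $p$. A truncation step and an Auerbach basis replace $p$ by $k$. The upper bound uses a standard random polytope.

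### 3.2 Several groups and the boosting path

Now let $X=(X^{(1)},\dots,X^{(G)})$ be the whole design, with $p$ columns, column space $\mathcal E$ and non-overlapping groups. A superscript $(g)$ refers to group $g$.

**Corollary 2.** *Suppose $X^Ty\neq0$. If $\alpha<\min_g\alpha_-^{(g)}$, a group is selected. If $\alpha>\max_g\alpha_+^{(g)}$, an individual variable is selected. If $X$ has rank $p$ and $\alpha$ lies strictly between these two values, each type is selected on a non-empty open set of outcomes.*

For the first two claims, apply the definitions of $\ell$ and $\kappa$ within the group of the selected base-learner. For the third, full column rank allows $X^{(g)T}y$ to be prescribed freely for one group and set to zero for all others.

Thus, for data standardized within groups, the two types can only compete when
$$\frac1{p_{\max}+1}<\alpha<0.5943\ldots,$$
apart from ties. Neither end can be improved in general.

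These statements concern what can happen for some residual. We next ask whether the algorithm actually reaches a residual at which a group wins. Let $X$ have rank $p$. For $s\in\{-1,1\}^p$, let $y_s\in\mathcal E$ be the vector with $\bar u_j^Ty_s=s_j$ for all $j$, and write $y_s=\sum_jc_js_j\bar u_j$. Call $s$ *stable* if all $c_j\ge0$ and *strictly stable* if all $c_j>0$. Up to scaling, these are the equiangular vectors and the cone condition of Efron et al. (2004). Put
$$\Gamma(s)=\max_g\,y_s^TQ^{(g)}y_s,\qquad \alpha^\circ=\min_{0\le q\le1}\frac{2-2q^2+q^3+q^4}{2+q+q^2}=0.4733\ldots$$

**Theorem 5 (Group selection along the boosting path).** *Let $X$ have rank $p$.*

*(a) If $\Gamma(s)>\alpha$ for all stable $s$, there is $\eta_0>0$ such that, for each $\eta\le\eta_0$ and Lebesgue-almost every outcome, group base-learners are selected infinitely often.*

*(b) If $\Gamma(s)<\alpha$ for some strictly stable $s$, there are $\eta_0>0$ and a non-empty open set of outcomes on which no group is ever selected for any $\eta\le\eta_0$.*

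*(c) If $\alpha\le\alpha^\circ$, the hypothesis of (a) holds for every design of full column rank and every grouping. For every $\alpha>\alpha^\circ$, some standardized design satisfies the hypothesis of (b).*

The reason is that a long run of individual steps drives the residual close to a stable equiangular direction. In continuous time, the residual follows the gradient flow of a homogeneous functional. For such flows, Bungert and Burger (2020) show that a Rayleigh quotient decreases and that limiting profiles are nonlinear eigenvectors. To handle a fixed positive learning rate, we smooth this quotient with a Moreau envelope, a device used for subgradient methods by Davis and Drusvyatskiy (2019). Related stability results for constant step sizes are given by Josz and Lai (2022).

### 3.3 Extensions

Theorems 1 to 4 make no assumption about the vector $y$. They therefore apply to any loss for which base-learners are fitted to the negative gradient and selected by their RSS. The necessity statements then refer to arbitrary gradient vectors.

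The degrees of freedom also need not sum to one. The proof of Theorem 3 shows that the supremum of $\kappa$ over all designs is $2\tau$ for every $\delta<1$. Hence, with a common value $a_j=a$, property (Ind) holds for all designs if and only if $\delta\le1-4/(2+a)^2$. For unpenalized individual base-learners the threshold is $\delta=5/9$.

## 4 Example: Two correlated variables

Take two standardized columns with $\bar u_1^T\bar u_2=\rho\in[0,1[$. Then $t_{1,2}=T(1\pm\rho)/2$, and (4) gives
$$\ell=\frac T{h(t_1)+h(t_2)},\qquad\kappa=T\phi(t_2).$$
The selection interval is $]1/3,1/2[$ at $\rho=0$ and tends to $]\alpha_2^\dagger,\alpha^*[\ \approx\ ]0.398,0.594[$ as $\rho\to1$. So two variables already suffice to approach the universal upper bound.

The maximum $\kappa$ is attained at $u_2\propto x_1-x_2$. A group step multiplies the $u_i$-coordinate of the residual by $1-\eta t_i/(1+t_i)$, so it does not increase the angle to $u_2$. For $\alpha<\alpha_+$, outcomes near this direction therefore select the group forever. In particular, lying inside the selection interval does not force a given path to use both types.

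## 5 Conclusion, limitations and future work

The selection interval can be described exactly, and its endpoints obey sharp bounds that do not involve the correlation structure. For standardized data, a tuning grid can be confined to $[1/(p_{\max}+1),\alpha^*]$. Outside this range the method is group boosting or component-wise boosting, and $\alpha$ only changes the shrinkage.

Theorem 4 is asymptotic, and we have not determined $m_k$ for any fixed $k\ge1$. In Theorem 5, $\eta_0$ depends on the design and on $\alpha$. We also give no bound on the time of the first group selection, so early stopping may come before it. A quantitative version of Theorem 5 is a natural next step.

## A Proofs of the theorems

### A.1 Theorem 1 (Exact selection interval)

*Proof.* (a) The first claim follows from Lemma 1. For $r=p$, compare the identities
$$\bar u_j^TQ^+\bar u_j=1+\frac{\mu^2[(X^TX+2\mu I)^{-1}]_{jj}}{\bar d_j^2},\qquad \frac1{a_j}=1+\frac{\lambda_j^2}{\bar d_j^2(\bar d_j^2+2\lambda_j)}.$$

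(b) By Lemma 1, (Ind) says that $z^T\phi(A)z\le\max_ja_jz_j^2/A_{jj}$ on $\operatorname{range}(A)$. Both sides are homogeneous of degree two, which gives the claim. A convex function attains its maximum over a box at a vertex.

(c) The penalty $\mu$ is continuous and strictly increasing in $\alpha$, and it tends to infinity as $\alpha\to1$. Hence $\ell$ and $\kappa$ are positive, continuous and decreasing, and they tend to zero as $\alpha\to1$. Each therefore has exactly one fixed point, and
$$\operatorname{sign}(\ell(\alpha)-\alpha)=\operatorname{sign}(\alpha_--\alpha),\qquad\operatorname{sign}(\kappa(\alpha)-\alpha)=\operatorname{sign}(\alpha_+-\alpha).\tag{5}$$
Property (Gr) means $\ell\ge\alpha$, and (Ind) means $\kappa\le\alpha$. A strict inequality between the RSS values at one $y$ persists in a neighbourhood. ∎

### A.2 Theorem 2 (Optimal singular value bounds)

*Proof.* (a) Note that $\gamma=\phi(t_r)/\mu$ and $\gamma d^-=f(t_r)$. On $\operatorname{range}(A)$ we have $z^T\phi(A)z\le\phi(t_r)\|z\|^2$, so Theorem 1(b) gives the first implication. The first condition in (1) bounds each term $\gamma\bar d_j^2/a_j$ by $1/p$. The second condition in (1) implies the first, because $\delta\ge\gamma d^-$.

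For (Gr), first note that $\bar u_j^TQ^+\bar u_j\le1/f(t_r)$. Next, $\bar h$ is affine with positive slope and intercept, and it agrees with $h$ at $t_r$ and $t_1$. By convexity, $h\le\bar h$ on $[t_r,t_1]$. Since $\sum_{i\le r}V_{ji}^2\le1$ and $\sum_{i\le r}V_{ji}^2t_i=A_{jj}$, formula (3) gives $\bar u_j^TQ^+\bar u_j\le\bar h(A_{jj})/A_{jj}$. Theorem 1(a) now applies. Condition (2) reads $a_j\le A_{jj}/\bar h(t_1)$, which implies our hypothesis because $A_{jj}\le t_1$.

(b) Sufficiency is contained in (a). Since $\mu$ depends only on $\alpha$ and the singular values, necessity follows once we find designs with $\ell=f(t_r)$ and with $\kappa=T\phi(t_r)$.

First let $p=r$. Orthogonal columns give $\ell=f(t_r)$. For $\kappa$, let $D=\operatorname{diag}(t_1,\dots,t_r)$ and let $e_r$ be the last coordinate vector. The matrix $D-Te_re_r^T$ has trace zero, so there is an orthogonal $V$ for which $V(D-Te_re_r^T)V^T$ has zero diagonal. This classical fact (compare Fillmore 1969) is proved by choosing a unit vector on which the quadratic form vanishes and using induction on its orthogonal complement. For the design with $A=VDV^T$, the vector $z=\sqrt T\,Ve_r$ satisfies $z_j^2=A_{jj}$ and $z^T\phi(A)z=T\phi(t_r)$.

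For $p>r$, start from these designs with $r$ columns and replace one column $x$ by $p-r+1$ copies of $x/\sqrt{p-r+1}$. This changes neither $XX^T$ nor $J$. ∎

### A.3 Theorem 3 (Sharp selection bounds for all designs)

*Proof.* We use (5) throughout. For each $j$, the weights $V_{ji}^2$, $i\le p$, define a probability distribution on the eigenvalues $t_i$ with mean $A_{jj}$. By Jensen's inequality, every term of
$$S=\sum_j\big(f(A_{jj})-f(A)_{jj}\big)=\sum_jf(A_{jj})-\delta$$
is non-negative. By strict concavity, $S=0$ only if $A$ is diagonal.

*Step 1: $\alpha_+<\alpha^*$.* By (4) and Lemma 2, $\kappa\le T\phi(t_r)<2T\le2\tau$. At $\alpha=\alpha^*$ the right-hand side equals $\alpha$.

*Step 2: $\alpha_-\ge\omega/(1+\omega)$.* Fix $j$ and put $a=A_{jj}$. For $t\ge0$, direct calculation gives
$$R_f(t):=f(a)+f'(a)(t-a)-f(t)=\frac{(t-a)^2(3+a+2t)}{(1+a)^3(1+t)^2},$$
$$R_h(t):=h(t)-h(a)-h'(a)(t-a)=\frac{(t-a)^2}{(2+a)^2(2+t)}.$$
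Since $h(a)=(1+a)^2/(2+a)$,
$$h(a)R_f(t)\ge\frac{2(t-a)^2}{(2+a)(1+a)(1+t)}\ge R_h(t).$$
Averaging over $t=t_i$ with weights $V_{ji}^2$ removes the linear terms and gives
$$h(A)_{jj}-h(a)\le h(a)\big(f(a)-f(A)_{jj}\big)\le h(a)S .$$
Now use (3), $h(a)/a=1/f(a)$ and $\delta<1$:
$$\delta\,\bar u_j^TQ^+\bar u_j\le\frac{\delta(1+S)}{f(a)}\le\frac{\delta+S}{f(a)}=\frac{\sum_lf(A_{ll})}{f(a)}\le\frac1\omega .$$
For the last inequality, the smallest diagonal entry of $A$ is $\omega T$, so $f(A_{ll})\le A_{ll}\phi(\omega T)$ and $f(a)\ge\omega T\phi(\omega T)$.

Hence $\ell\ge\omega(1-\alpha)$, which proves the claim. The inequality is strict if $S>0$. For standardized orthogonal columns, $\ell=\delta/p$ and $\alpha_-=1/(p+1)$.

*Step 3: $\alpha_+<\alpha_p^*$ for standardized designs with odd $p\ge3$.* At $\alpha=9/16$, the right-hand side of the equation defining $\alpha_p^*$ exceeds $\frac89\cdot\frac23>\frac9{16}$. Hence $\alpha_p^*>9/16$, which settles the case $r=1$.

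Let $r\ge2$ and $\alpha=\alpha_p^*$. Then $T<\tau<1/3$ and $\theta:=1-t_1/T>0$. Put $c_j=V_{j1}\sqrt{pt_1/T}$. From $t_1V_{j1}^2\le A_{jj}=T/p$ we get $|c_j|\le1$, and so
$$\sum_j(1-|c_j|)\le\sum_j(1-c_j^2)=p\theta .$$
A sum of an odd number of signs has absolute value at least one. Therefore $|s^Tc|\ge1-p\theta$, and hence $(s^Tc)^2\ge1-2p\theta$, for every $s\in\{-1,1\}^p$.

Write $2-\phi(t)=t\zeta(t)$, where $\zeta(t)=(3+2t)/(1+t)^2$ is decreasing. Define
$$\Psi(t)=2t-p^{-2}t^2\zeta(t)=2(1-p^{-2})t+p^{-2}f(t).$$
At a vertex $z=\sqrt{T/p}\,s$ we have $t_1(v_1^Tz)^2=T^2(s^Tc)^2/p^2$. Thus
$$z^T\phi(A)z\le2T-t_1\zeta(t_1)(v_1^Tz)^2\le\Psi(T)+\frac{2\theta}pT^2\zeta(T).$$
On the other hand, $\Psi'\ge f'$ and $\phi$ is convex, so
$$\Psi(\tau)-\Psi(T)\ge\delta-f(T)\ge T\big(\phi(t_1)-\phi(T)\big)\ge\theta T^2\frac{3+T}{(1+T)^3}>\frac{2\theta}pT^2\zeta(T).$$
The last step uses $\frac{3+T}{1+T}\ge\frac52>\frac{22}9\ge\frac2p(3+2T)$. Since $\kappa$ is at most the maximum over the vertices, $\kappa<\Psi(\tau)=\alpha$. This completes (a).

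*Step 4: $\alpha_+\ge1/2$ if $r=p$.* All vertices $z_j=\pm\sqrt{A_{jj}}$ are feasible in (4). Averaging over them and using the convexity of $\phi$ gives
$$\kappa\ge\sum_jA_{jj}\,\phi(A)_{jj}\ge\sum_jf(A_{jj})=\delta+S.\tag{6}$$
Thus $\alpha_+\ge1/2$, strictly unless $A$ is diagonal. For diagonal $A$, $\kappa=\delta$ and $\alpha_+=1/2$.

*Step 5: $\alpha_-<\alpha_p^\dagger$ if $r=p$.* Let $\chi(t)=t/(2+t)$, so that $h(t)=t+(1-\chi(t))/2$. The ratio $\chi(t)/f(t)=(1+t)^2/(2+t)^2$ is increasing, and all $t_i\le\tau$. Hence
$$\sum_i\chi(t_i)\le\frac{\chi(\tau)}{f(\tau)}\sum_if(t_i)=\chi(\tau).$$
With (3) and $T<\tau$ we obtain
$$\frac1\ell=\max_j\frac{h(A)_{jj}}{A_{jj}}\ge\frac{\operatorname{tr}h(A)}T>1+\frac{p-\chi(\tau)}{2\tau}=\frac1{1-\alpha}+\frac{p-1}{2\tau}.\tag{7}$$
The right-hand side of (7) minus $1/\alpha$ equals
$$\frac{(p-1)(\alpha^{3/2}+\alpha^2)+4\alpha-2}{2\alpha(1-\alpha)}.$$
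It therefore has the sign of $\alpha-\alpha_p^\dagger$, and it is positive at $\alpha=1/2$. This completes (b).

*Step 6: sharpness.* Fix $\alpha$, take $X^TX=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ and let $\rho\uparrow1$. Then $t_2=\dots=t_p\to0$ and $t_1,T\to\tau$. By symmetry $1/\ell=\operatorname{tr}h(A)/T$, which tends to the right-hand side of (7). So $\alpha_-\to\alpha_p^\dagger$.

Choose a sign vector whose sum $\sigma$ is $0$ for even $p$ and $1$ for odd $p$. The corresponding vertex gives
$$\kappa\ge T\Big[\frac{\sigma^2}{p^2}\phi(t_1)+\Big(1-\frac{\sigma^2}{p^2}\Big)\phi(t_2)\Big]\longrightarrow\frac{\sigma^2}{p^2}\,\delta+2\Big(1-\frac{\sigma^2}{p^2}\Big)\tau .$$
So $\alpha_+\to\alpha_p^*$. Without standardization, use the design from the proof of Theorem 2(b) with singular values $1,\varepsilon,\dots,\varepsilon$. Then $\kappa=T\phi(t_p)\to2\tau$ as $\varepsilon\to0$, and so $\alpha_+\to\alpha^*$.

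Finally, for $r=p$, both $\ell$ and $\kappa$ are extrema of finitely many continuous functions of $(X^TX,\alpha)$. By (5), $\alpha_\pm$ are continuous in $X^TX$. The positive definite matrices form a convex set, as do those with unit diagonal. Hence all intermediate values are attained. ∎

*Proof of Corollary 1.* At $\alpha=\bar\alpha$ we have $t_i=\bar\alpha\pi_i/2$, so $\bar\alpha=2T\le2\tau$. This gives $\bar\alpha\le\alpha^*$ and $T<0.3$. As $\kappa(\bar\alpha)<2T$, we have $\alpha_+<\bar\alpha$. By (6) and $f(t)\ge2t-3t^2$,
$$\alpha_+=\kappa(\alpha_+)\ge\kappa(\bar\alpha)\ge pf(T/p)\ge\bar\alpha-0.27/p .\qquad∎$$

### A.4 Theorem 4 (Rank-deficient groups)

*Proof. Lower bound.* The subspace $L=\{(\bar u_j^Ty)_{j\le p}:y\in\mathbb R^n\}$ has codimension at most $k$. Put
$$\|c\|_\omega^2=\sum_j\omega_jc_j^2,\qquad K=\max\{\|c\|_\omega^2:\ c\in L,\ \|c\|_\infty\le1\}\le1 .$$
For $y\sim\mathcal N(0,I_n)$, the vector $\xi=(\bar u_j^Ty)_j$ lies in $L$ and has standard normal coordinates. Let $\xi'$ be $\xi$ with every coordinate clipped to $[-\theta,\theta]$, where $\theta=\sqrt{2\log k}$. By duality,
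$$N:=\min_{c\in L}\|\xi'-c\|_\infty=\max\{b^T(\xi'-\xi):\ b\in L^\perp,\ \|b\|_1\le1\}.$$

Choose a basis $(b_i)$ of $L^\perp$ that spans maximal volume subject to $\|b_i\|_1\le1$. By Cramer's rule, every $b\in L^\perp$ with $\|b\|_1\le1$ has coordinates in $[-1,1]$ in this basis. Hence $N\le\sum_i|b_i^T(\xi'-\xi)|$. For a standard normal $Z$ it follows that
$$\mathbb EN\le k\,\mathbb E(|Z|-\theta)_+\le k\,e^{-\theta^2/2}\int_0^\infty xe^{-\theta x}\,dx=\theta^{-2}.$$

Comparing $\xi'$ with a nearest point of $L$ gives $\|\xi'\|_\omega\le\sqrt K(\theta+N)+N\le\sqrt K\theta+2N$. Since also $\|\xi'\|_\omega+\sqrt K\theta\le2\theta$, we get $\|\xi'\|_\omega^2\le K\theta^2+4\theta N$. Taking expectations,
$$K\theta^2\ge\mathbb E\min(Z^2,\theta^2)-4/\theta=1-o(1),$$
uniformly over the designs.

Now set $\alpha=\alpha_+=\kappa$. The choice $y=u_1$ shows that $f(t_1)\le\alpha$, so $\phi(t_1)\ge2(1-f(t_1))\ge2(1-\alpha)$. By (4) and Lemma 2,
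$$\alpha\ge\phi(t_1)TK\ge(1-\alpha)^2K\ge(1-2\alpha)K .$$
Thus $\alpha_+\ge K/(1+2K)\ge(1-o(1))/(2\log k)$.

*Upper bound.* We use the following result (Davidson and Szarek 2001, Theorem II.13). For $M\ge m$, all singular values of an $M\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt M$, with probability at least $1-2e^{-x^2/2}$.

Take $p=k$ independent standard Gaussian columns $\tilde x_j\in\mathbb R^n$ with $n=\lceil\log^2k\rceil$. Apply the result with $x=2\sqrt{\log k}$ to each column and to the transposed matrix. With probability tending to one, all columns have norm $(1+o(1))\sqrt n$, and all $n$ singular values are $(1+o(1))\sqrt k$.

Fix $\varepsilon\in\,]0,1[$ and put $\vartheta=\sqrt{2(1-\varepsilon)\log k}$. For large $k$, $P(|Z|>\vartheta)\ge k^{-1+\varepsilon/2}$. The unit sphere has a $1/n$-net with at most $(3n)^n$ points. The probability that $\max_j|\tilde x_j^Ty|\le\vartheta$ at some net point $y$ is at most $(3n)^n\exp(-k^{\varepsilon/2})\to0$. Moving from a net point to a unit vector within distance $1/n$ changes this maximum by $O(n^{-1/2})$.

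Normalizing the columns therefore yields a standardized design of rank $n$ with $t_1/t_n=1+o(1)$ and
$$\min_{\|y\|=1}J(y)^2\ge(1-o(1))\,\vartheta^2/n .$$
For every $\alpha$ we have $f(t_1)\le(t_1/t_n)f(t_n)\le(1+o(1))/n$. Hence $\alpha_+=\kappa(\alpha_+)\le(1+o(1))/\vartheta^2$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.5 Theorem 5 (Group selection along the boosting path)

The component of the residual orthogonal to $\mathcal E$ never changes and does not affect selection, so we work in $\mathcal E$. Here $J$ is the maximum over all $p$ columns. Call $j$ *active* at $y$ if $|\bar u_j^Ty|=J(y)$. An individual step has the form
$$y\mapsto y-\epsilon(\bar u_j^Ty)\bar u_j,\qquad j\text{ active at }y,\qquad\epsilon=\eta\big(1-\sqrt{1-\alpha}\big).\tag{8}$$

Call a unit vector $y$ *critical* if it is a non-negative combination of the vectors $\operatorname{sign}(\bar u_j^Ty)\bar u_j$ with $j$ active. A critical vector is determined by its active indices and their signs, so the set $\mathcal C$ of critical vectors is finite. Those with all indices active are the vectors $y_s/\|y_s\|$ with $s$ stable.

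**Lemma 3 (Direction of the residual).** *For every $\rho>0$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $(y_m)$ follows (8) from $y_0\ne0$, then there is $v\in\mathcal C$ such that $\hat y_m=y_m/\|y_m\|$ lies within distance $\rho$ of $v$ for all large $m$.*

*Proof. A Lyapunov function.* Let
$$\Phi(y)=\min_{w\in\mathcal E}\{J(w)^2+\|w-y\|^2\},\qquad\psi(y)=\Phi(y)/\|y\|^2 .$$
Since $J^2$ is convex, the minimizer $w=w(y)$ is unique and 1-Lipschitz in $y$, and $\nabla\Phi(y)=2(y-w)$ (Moreau 1965). The function $\Phi$ is homogeneous of degree two, and $0<\psi\le1$.

Let $\|y\|=1$ and $b=w^Ty$. Euler's identity gives $\Phi(y)=1-b$, so $0\le b<1$ and $\nabla\psi(y)=2(by-w)$. For active $j$,
$$\nabla\psi(y)^T(\bar u_j^Ty)\bar u_j\ge2J(y)\big(bJ(y)-J(w)\big)=:\Delta(y).$$
Comparing the minimizer $w$ with the point $by$ gives
$$J(w)^2+\|w-by\|^2\le b^2J(y)^2 .$$
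So the continuous function $\Delta$ is non-negative, and it vanishes only if $w=by$.

If $w=by$, the optimality condition reads $(1-b)y\in J(w)\,\partial J(w)$. This forces $b>0$, and then $\partial J(w)=\partial J(y)$ is the convex hull of the signed active vectors. Hence $\Delta>0$ outside $\mathcal C$.

The gradient of $\psi$ is Lipschitz on $\{1/2\le\|y\|\le2\}$. So there is a constant $C>0$ such that, for $\epsilon\le1/2$,
$$\psi(y_{m+1})\le\psi(y_m)-\epsilon\Delta(\hat y_m)+C\epsilon^2,\qquad\|\hat y_{m+1}-\hat y_m\|\le2\epsilon.\tag{9}$$

*Choice of constants.* Decrease $\rho$ so that the closed $\rho$-balls around the points of $\mathcal C$ are disjoint. Then choose, in this order:

- $\Delta_1>0$, a lower bound for $\Delta$ on the unit sphere outside the open $\rho/2$-balls, and $\sigma=\rho\Delta_1/64$;
- $\rho'\in\,]0,\rho/4]$ such that $|\psi-\psi(v)|\le\sigma$ within distance $2\rho'$ of each $v\in\mathcal C$;
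- $\Delta_2\in\,]0,\Delta_1]$, a lower bound for $\Delta$ outside the open $\rho'$-balls, which we call inner balls;
- $\epsilon_0=\min\{1/2,\ \rho'/2,\ \Delta_2/(2C)\}$.

*Excursions.* By (9), a step that starts outside the inner balls lowers $\psi$ by at least $\epsilon\Delta(\hat y_m)/2\ge\epsilon\Delta_2/2$. As $\psi$ is bounded, the inner balls are visited infinitely often.

Consider consecutive visits at times $m<m'$, to the balls of $v$ and $v'$. Then $\psi(y_{m+1})\le\psi(v)+\sigma$, and $\psi$ does not increase from time $m+1$ to time $m'$. Suppose the sequence leaves the $\rho$-ball of $v$ by time $m'$. Then at least $\rho/(4\epsilon)-1\ge\rho/(8\epsilon)$ of these steps start at a distance between $\rho/2$ and $\rho$ from $v$. Together they lower $\psi$ by at least $\rho\Delta_1/16=4\sigma$. Consequently
$$\psi(v')\le\psi(y_{m'})+\sigma\le\psi(v)-2\sigma .$$
If the sequence does not leave that ball, then $v'=v$. The first case can therefore occur only finitely often, which proves the lemma. ∎

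*Proof of Theorem 5.* (a) By continuity and the hypothesis, we can choose $\rho$ so that the following holds on the $\rho$-ball of each $v\in\mathcal C$. If some index is inactive at $v$, it is inactive throughout the ball. If all indices are active at $v$, some group strictly beats all individual base-learners throughout the ball. Choose $\eta_0$ so that Lemma 3 applies, and fix $\eta\le\eta_0$.

Let $\beta_j(y)$ be the $j$-th coordinate of $y$ in the basis $\bar u_1,\dots,\bar u_p$. Every boosting step applies one of finitely many invertible maps $I-\eta H$. For each finite product $W$ of these maps and each $j$, the set $\{y:\beta_j(Wy)=0\}$ is a hyperplane. Take an outcome outside this countable union of hyperplanes. Its residuals satisfy $\beta_j(y_m)\ne0$ for all $j$ and $m$.

Suppose that only individual base-learners are selected from some time on. Then
$$\|y_{m+1}\|^2=\|y_m\|^2-\epsilon(2-\epsilon)J(y_m)^2,$$
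so $y_m\to0$. An individual step changes $\beta_j$ only if $j$ is selected. Since $\beta_j(y_m)$ tends to zero and is never zero, every $j$ is selected infinitely often. Hence all indices are active at the vector $v$ provided by Lemma 3. But on the ball around such a vector a group wins strictly, which is a contradiction.

(b) Write $y=\sigma y_s+e$ with $e\in\mathcal E$ and $e\perp y_s$. We have $\sum_jc_js_j\bar u_j^Te=0$ with all $c_j>0$. So $M(e)=\max_js_j\bar u_j^Te$ is positive for $e\ne0$. By compactness, $M(e)\ge c\|e\|$ for some $c\in\,]0,1]$.

Choose $\rho\in\,]0,c/2]$ so that an individual base-learner strictly beats all groups on the cone $\{\sigma>0,\ \|e\|\le\rho\sigma\}$. We show that this cone is invariant under (8) when $\epsilon\le c\rho/4$.

By homogeneity let $\sigma=1$. Then $J(y)=1+M(e)\le2$. The step subtracts $\epsilon's_j\bar u_j$, where $s_j\bar u_j^Te=M(e)$ and $\epsilon'=\epsilon J(y)\le c\rho/2\le1/4$. Since $\|y_s\|\ge1$, the new components satisfy
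$$\sigma'\ge1-\epsilon',\qquad\|e'\|^2\le\|e\|^2-2c\epsilon'\|e\|+\epsilon'^2 .$$
The last bound is convex in $\|e\|\in[0,\rho]$, so it is largest at an endpoint. Therefore
$$\|e'\|^2\le\max\{\epsilon'^2,\ \rho^2-c\epsilon'\rho\}\le\rho^2(1-2\epsilon')\le\rho^2\sigma'^2 .$$
The outcomes whose projection onto $\mathcal E$ lies in the interior of the cone form the required open set.

(c) Define
$$F_\alpha(t)=f(t)+\frac{(1-\alpha-f(t))\phi(t)}2,\qquad R(t)=\frac{2f(t)+(1-f(t))\phi(t)}{2+\phi(t)}.$$
Then $F_\alpha(t)\ge\alpha$ if and only if $\alpha\le R(t)$. The substitution $q=1/(1+t)$ shows that $\alpha^\circ=\min_{t\ge0}R(t)$. From
$$R-\frac12=\frac{(2f-1)(2-\phi)}{2(2+\phi)}$$
we see that $\alpha^\circ<1/2$, and that a minimizer $t^\circ$ satisfies $t^\circ>0$ and $f(t^\circ)<1/2$.

Let $\alpha\le\alpha^\circ$, and take any group and any $s$. If the group has one column, then $y_s^TQ^{(g)}y_s=1-\alpha>\alpha$. Otherwise, apply Lemmas 1 and 2 to this group. Since $\|z\|^2=T$ at $y=y_s$,
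$$y_s^TQ^{(g)}y_s\ge T\phi(t_1)>F_\alpha(t_1)\ge\alpha .$$

Now let $\alpha^\circ<\alpha\le1/2$. Take a single group whose Gram matrix has eigenvalue $t^\circ$ on $\mathbf 1$ and eigenvalue
$$f^{-1}\Big(\frac{1-\alpha-f(t^\circ)}{p-1}\Big)>0$$
on $\mathbf 1^\perp$. This design is standardized and has $\mu=1$. The sign vector $s=\mathbf 1$ is strictly stable, because $y_s$ is a positive multiple of $\sum_j\bar u_j$. As $p\to\infty$ we have $T\to t^\circ+(1-\alpha-f(t^\circ))/2$, and so
$$\Gamma(\mathbf 1)=T\phi(t^\circ)\longrightarrow F_\alpha(t^\circ)<\alpha .$$
The hypothesis of (b) therefore holds for large $p$.

For $\alpha>1/2$, take orthonormal columns. Then every $s$ is strictly stable and $\Gamma(s)=1-\alpha<\alpha$. ∎
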